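\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\domain}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Convergence of projected stochastic natural gradient variational inference by convexity in the natural parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic natural gradient variational inference (NGVI) fits an exponential family to a posterior using noisy gradients. Guilmeau, Hendrikx and Forbes obtained non-asymptotic rates for a projected version of this method, with fixed or decreasing step sizes and fixed or increasing sample/batch sizes. We give a shorter proof of their general rates, with equal or better constants. It uses the convexity of the error as a function of the natural parameter, and yields one inequality for all schedules. For their two estimators, the unconstrained rates then follow from Jensen's inequality and the variance of a weighted mean, with no need for relative smoothness or a Bregman variance bound. Convexity also handles every convex constraint for the subsampling estimator, and bounded or mean constraints for the sampling-based one.
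\end{abstract}

\section{INTRODUCTION}

Variational inference (VI) replaces a posterior that cannot be computed by the closest member of a tractable family \citep{blei2017}. Over an exponential family, this member is often sought by natural gradient descent \citep{amari1998}, which then coincides with mirror descent \citep{raskutti2015}. In practice the gradients are estimated from Monte Carlo samples or from batches of data \citep{hoffman2013}.

Finite-time guarantees for the resulting method are recent. \citet{wu2024} proved an $\mathcal{O}(1/T)$ rate for averaged iterates in conjugate models. \citet{ghf2026}, hereafter GHF, added a projection and bounded the error of the last iterate for several schedules. Their main result, [GHF, Props.~4 and 5], is stated in terms of the variance of \citet{hendrikx2024}. Its proof expands Bregman divergences in the expectation parameter, imports monotonicity properties of Bregman projections, and solves a recursion separately for each schedule. Most of the work comes afterwards, when the variance is bounded to obtain rates for actual estimators in [GHF, Cor.~1].

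In this work, we carry out the analysis in the natural parameter, where the error is convex and the gradient step is an average. This has three consequences. $\mathbf{(1)}$ We prove [GHF, Props.~4 and 5] in full generality. The projection is handled by a tangent inequality, the gradient step by a first-order expansion, and all schedules by one weighted mean. The intermediate one-step inequality is the known one, and it is the route to it and from it that is shortened. $\mathbf{(2)}$ We obtain the unconstrained rates of [GHF, Cor.~1] from a single use of Jensen's inequality at the final time. This is the main saving, since both the recursion on the error and the Bregman variance estimates disappear. $\mathbf{(3)}$ We treat active constraints by shifting the gradient step before applying the same tangent inequality.

One case of the application [GHF, Cor.~1] is not recovered: the sampling-based estimator with a general unbounded constraint set. There the bound fails with the stated dependence of its constant, as explained in Section~\ref{subsec:final}.

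Sections~\ref{sec:background} and \ref{sec:algorithm} set up the problem. Section~\ref{sec:convergence} states the general rates, Section~\ref{sec:illustrations} applies them, and Section~\ref{sec:related} compares the argument with earlier ones. The Appendix contains all proofs.

\section{BACKGROUND}
\label{sec:background}

\paragraph{Notation} We work in a Euclidean space $\cH$. If $h$ is differentiable at $y$, we write $d_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The convex conjugate of $h$ is $h^*$, and $\preccurlyeq$ is the usual order on symmetric matrices.

\paragraph{Exponential family} Let $\cQ$ consist of the densities $q_\theta(x)=\exp(\langle\theta,\Gamma(x)\rangle-A(\theta))$ with respect to a measure $\nu$. Put $\Theta=\interior\domain A$ and $\Omega=\interior\domain A^*$. Suppose that $\Theta\neq\emptyset$ and that $\cQ$ is minimal and steep. The following facts are classical \citep[Chapters~7--9]{barndorff2014}, \citep[Theorem~26.5]{rockafellar1970}. The function $A$ is convex on $\cH$, and smooth and strictly convex on $\Theta$. The map $\theta\mapsto\omega=\nabla A(\theta)=\E_{q_\theta}[\Gamma(X)]$ is a bijection from $\Theta$ onto $\Omega$ with inverse $\nabla A^*$, and $A(\theta)+A^*(\omega)=\langle\theta,\omega\rangle$.

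Letters $\theta$ and $\omega$ with the same decoration always correspond under this bijection, and $q_\omega$ means $q_\theta$. The last equality gives
\begin{equation}\label{eq:duality}
d_{A^*}(u,\omega)=A^*(u)+A(\theta)-\langle\theta,u\rangle,
\qquad
d_{A^*}(\omega,\omega')=d_A(\theta',\theta)=\KL(q_\omega,q_{\omega'}).
\end{equation}
For $\cN(\mu,\Sigma)$ on $\mathbb{R}^d$, the parameters are $\theta=(\Sigma^{-1}\mu,-\frac12\Sigma^{-1})$ and $\omega=(\mu,\Sigma+\mu\mu^\top)$.

\paragraph{Variational inference} Given a posterior $\pi$, the objective is
\[
f(\omega)=\KL(q_\omega,\pi)=A^*(\omega)-\E_{q_\omega}[\log\pi(X)].
\]

\paragraph{Bregman projection} If $C$ is closed, convex and meets $\Omega$, then for each $\omega\in\Omega$ the function $d_{A^*}(\cdot,\omega)$ has a unique minimizer $\proj_C(\omega)$ on $C$, and this point lies in $\Omega$ \citep[Theorem~3.12]{bauschke1997}. We use this only to know that the objects below exist.

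\section{PROJECTED STOCHASTIC NGVI}
\label{sec:algorithm}

\subsection{Projected stochastic natural gradient}

The aim is to minimize $f$ over $C\cap\domain A^*$. Let $g^N(\omega)$ be an estimator of $\nabla_\omega\E_{q_\omega}[\log\pi(X)]$ with sample/batch size $N$. Given $\omega_0\in\Omega$ and deterministic schedules $\{\eta_t\}$ and $\{N_t\}$, the algorithm of GHF iterates
\begin{equation}\label{eq:algorithm}
g_t=g^{N_t}(\omega_t),\qquad
\theta_t^+=(1-\eta_t)\theta_t+\eta_tg_t,\qquad
\omega_{t+1}=\proj_C(\omega_t^+).
\end{equation}
Each step uses fresh randomness. We write $\E_t$ for the expectation given $g_0,\dots,g_{t-1}$.

\subsection{Assumptions}

We keep the standing assumptions of GHF.
\begin{itemize}
\item[(A1)] $\cQ$ is minimal and steep, and $\Theta\neq\emptyset$.
\item[(A2)] $C$ is a closed convex set that meets $\Omega$.
\item[(A3)] The iteration is well defined, that is, $\theta_t^+\in\Theta$ almost surely.
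\item[(A4)] The estimator is unbiased, that is, $\E[g^N(\omega)]=\theta-\nabla f(\omega)$ for $\omega\in\Omega$.
\item[(A5)] The problem has a unique solution $\omega_*$, and $\omega_*\in\Omega$.
\end{itemize}

\begin{definition}\label{def:variance}
Let $D=(C\cap\Omega)\cup\{\omega_0\}$ and $m>0$. The objective is $m$-strongly convex relative to $A^*$ if $d_f\geq m\,d_{A^*}$ on $D\times D$. With $\theta^+=(1-\eta)\theta+\eta g^N(\omega)$, the variance of \citet{hendrikx2024} is
\[
\sigma^2_{\eta,N}=\frac1{\eta^2}\sup_{\omega\in D}\Big\{\E[d_{A^*}(\omega,\omega^+)]-\eta\big(f(\omega)-f(\omega_*)\big)\Big\}.
\]
\end{definition}

Taking $\omega=\omega_*$ shows that $\sigma^2_{\eta,N}\geq0$. When $\omega_0\in C$, these are exactly the definitions of GHF. Their proof also applies both of them at $\omega_0$, and Example~\ref{ex:start} shows that an infeasible $\omega_0$ has to be included in $D$.

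\section{CONVERGENCE OF PROJECTED NGVI}
\label{sec:convergence}

Our proofs are based on the function
\[
F(\theta)=A(\theta)-\langle\theta,\omega_*\rangle+A^*(\omega_*)\in[0,+\infty],\qquad\theta\in\cH.
\]
It differs from $A$ by an affine function, so it is convex and $d_F=d_A$. On $\Theta$, we have $F(\theta)=d_{A^*}(\omega_*,\omega)$ by \eqref{eq:duality}, and $\nabla F(\theta)=\omega-\omega_*$. The error to be bounded is
\[
e_T=\E[d_{A^*}(\omega_*,\omega_T)]=\E[F(\theta_T)].
\]

\paragraph{Arbitrary schedules} Fix $T\geq1$ and step sizes $\eta_t\in(0,1/m]$. Define
\[
r_t=\prod_{k=t}^{T-1}(1-m\eta_k)\quad(0\leq t\leq T),
\qquad
p_t=\frac{r_{t+1}-r_t}{1-r_0}=\frac{m\eta_tr_{t+1}}{1-r_0}\quad(0\leq t<T).
\]
Since $r_T=1$, the weights $p_t$ form a probability vector.

\begin{proposition}\label{prop:general}
Let $f$ be $m$-strongly convex relative to $A^*$, and let $\sigma^2_{\eta_t,N_t}\leq v_t<\infty$ for all $t$. Then
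\begin{equation}\label{eq:master}
e_T\leq r_0e_0+\frac1m\sum_{t=0}^{T-1}p_t\,\eta_tv_t.
\end{equation}
\end{proposition}

\paragraph{Fixed and decreasing step sizes} Each rate is now read off from the weights.

\begin{proposition}\label{prop:schedules}
Suppose that \eqref{eq:master} holds with $v_t\geq0$.
\begin{itemize}
\item[$(i)$] If $\eta_t\equiv\eta$ and $v_t\equiv v$, then $e_T\leq(1-m\eta)^Te_0+\eta v/m$.
\item[$(ii)$] If $\eta_t\equiv\eta$, $v_t=V/N_t$ and $N_t\geq(t+1)^\gamma$ with $\gamma>0$, then
\[
e_T\leq(1-m\eta)^Te_0+\frac{\eta V}{m}\left((1-m\eta)^{\frac{T+1}2}+\frac{2^\gamma}{T^\gamma}\right).
\]
\item[$(iii)$] If $\eta_t=\frac{2}{m(t+2)}$ and $v_t=V/N_t$, then
\[
e_T\leq\frac{4V}{m^2T(T+1)}\sum_{t=0}^{T-1}\frac1{N_t}.
\]
\end{itemize}
\end{proposition}

Together, these two statements contain the main result of GHF. Item $(i)$ with $v=\sigma^2_{\eta,N}$ is the first bound of [GHF, Prop.~4]. Under their hypothesis $\sigma^2_{\eta,N}\leq V/N$, item $(ii)$ is the second bound with $\eta V/m$ in place of $V/(m\eta)$. This is at least as good, because their algorithm takes $\eta\leq1$. Item $(iii)$ at time $T+1$ is [GHF, Prop.~5]. The proofs use nothing about $A$ beyond convex duality, so they apply to projected stochastic mirror descent with any Legendre function in place of $A^*$.

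\subsection{Sufficient conditions}

GHF apply their rates under a linearly extended recoverability condition (LERC). It asks that $\pi$ have natural parameter $\theta_\pi$ in some exponential family whose statistic satisfies $\E_{q_\omega}[\Gamma_\pi(X)]=L_\pi\omega$, with $L_\pi$ linear. Setting $\lambda=L_\pi^\top\theta_\pi$, this gives
\begin{equation}\label{eq:linear}
f(\omega)=A^*(\omega)-\langle\lambda,\omega\rangle+\text{constant}.
\end{equation}
Hence $m=1$, and the noise $\xi_t=g_t-\lambda$ satisfies $\E_t[\xi_t]=0$. If $\lambda\in\Theta$, then $f$ equals $d_{A^*}(\cdot,\nabla A(\lambda))$ up to a constant, so (A5) holds with $\omega_*=\proj_C(\nabla A(\lambda))$. In this situation we can reach \eqref{eq:master} without estimating $\sigma^2_{\eta,N}$.

\begin{proposition}\label{prop:linear}
Assume \eqref{eq:linear} with $\lambda\in\Theta$, and let $\eta_t\in(0,1]$.
\begin{itemize}
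\item[$(i)$] Let $C=\cH$. Suppose that all $g_t$ lie in a convex set $K$ on which $F(\theta)\leq Q(\theta-\lambda)$, for a nonnegative quadratic form $Q$. If $\E[Q(\xi_t)]\leq v_t<\infty$, then \eqref{eq:master} holds with $m=1$.
\item[$(ii)$] For any $C$, the point $\bar\theta_t=(1-\eta_t)\theta_t+\eta_t\theta_*$ satisfies
\[
F(\theta_{t+1})\leq F(\bar\theta_t+\eta_t\xi_t)
\qquad\text{and}\qquad
F(\bar\theta_t)\leq(1-\eta_t)F(\theta_t).
\]
\end{itemize}
\end{proposition}

Item $(ii)$ says that a projected step does at least as well as an unprojected step aimed at the constrained solution.

\section{ILLUSTRATIONS}
\label{sec:illustrations}

We turn to the two estimators studied by GHF, with $\eta_t\in(0,1]$. In both cases $\pi=q_\lambda$ for some $\lambda\in\Theta$, and $g^N$ has mean $\lambda$ and takes its values in the convex set $\Theta$. Thus \eqref{eq:linear} and (A3)--(A5) hold.

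\subsection{Sampling-based gradients over Gaussians}

Let $\cQ$ be the Gaussian family and $\pi=\cN(\mu_\pi,\Sigma_\pi)$. Given independent samples $X_n$ from $q_\omega=\cN(\mu,\Sigma)$, the Bonnet and Price estimator is
\begin{equation}\label{eq:bonnet}
g^N(\omega)=\frac1N\sum_{n=1}^N\Big(\nabla\log\pi(X_n)-\nabla^2\log\pi(X_n)\mu,\ \tfrac12\nabla^2\log\pi(X_n)\Big)
=\lambda+(\Sigma_\pi^{-1}\zeta,0),
\end{equation}
where $\zeta=\mu-\frac1N\sum_nX_n\sim\cN(0,\Sigma/N)$. Write $\Sigma_t$ for the covariance of $q_{\omega_t}$.

\begin{proposition}\label{prop:bonnet}
Let $\beta\geq1$ satisfy $\Sigma_0\preccurlyeq\beta\Sigma_\pi$. Then \eqref{eq:master} holds with $m=1$ and $v_t=V/N_t$ in the following cases.
\begin{itemize}
\item[$(i)$] $C=\cH$, with $V=d\beta/2$.
\item[$(ii)$] $C$ restricts only the mean, or $\Sigma\preccurlyeq\beta\Sigma_\pi$ throughout $C\cap\Omega$, with $V=d\beta^2/2$.
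\end{itemize}
\end{proposition}

Every bounded $C$ falls under $(ii)$ for $\beta$ large enough.

\subsection{Data subsampling}

Let $a_1,\dots,a_M\in\Theta$ have mean $\lambda$, and put $\tau^2=\frac1M\sum_j\|a_j-\lambda\|^2$. The subsampling estimator is $g^N=\frac1N\sum_{n=1}^Na_{U_n}$, with independent uniform indices $U_n$. The case considered by GHF is Bayesian linear regression with prior $\cN(0,\Sigma_{\rm pr})$ and observations $y_j\sim\cN(x^\top z_j,\varsigma^2)$. There $\cQ$ is the Gaussian family and
\[
a_j=\Big(\frac{M}{\varsigma^2}y_jz_j,\ -\frac12\Sigma_{\rm pr}^{-1}-\frac{M}{2\varsigma^2}z_jz_j^\top\Big).
\]

\begin{proposition}\label{prop:subsampling}
Let $K$ be the convex hull of the $a_j$. Then \eqref{eq:master} holds with $m=1$ and $v_t=V/N_t$ in the following cases.
\begin{itemize}
\item[$(i)$] $C=\cH$ and $\cQ$ is arbitrary, with $V=\frac{\tau^2}2\max_K\|\nabla^2A\|$.
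\item[$(ii)$] $C$ is arbitrary and $\cQ$ is the Gaussian family, with $V$ depending only on the $a_j$ and on $\omega_*$.
\end{itemize}
\end{proposition}

In particular, $V$ never depends on $\omega_0$. If $\pi$ satisfies the constraint, $V$ depends only on the model and the data.

\subsection{Convergence of the algorithm}
\label{subsec:final}

Proposition~\ref{prop:schedules} now gives the rates of [GHF, Cor.~1].

\begin{corollary}\label{cor:final}
In the settings of Propositions~\ref{prop:bonnet} and \ref{prop:subsampling}:
\begin{itemize}
\item[$(i)$] $e_T\leq(1-\eta)^Te_0+\eta V/N$ if $\eta_t\equiv\eta$ and $N_t\equiv N$;
\item[$(ii)$] $e_T=\mathcal{O}(T^{-\gamma})$ if $\eta_t\equiv\eta$ and $N_t\geq(t+1)^\gamma$;
\item[$(iii)$] $e_T\leq\frac{4V}{T(T+1)}\sum_{t<T}\frac1{N_t}$ if $\eta_t=\frac2{t+2}$.
\end{itemize}
\end{corollary}

GHF state their corollary for every $C$. Their $V$ depends only on $(\Sigma_\pi,C,\omega_0)$ for the first estimator, and only on the prior and the data for the second. Examples~\ref{ex:bonnet} and \ref{ex:subsampling} show that neither claim holds in that generality. For subsampling, letting $V$ depend on $\omega_*$ repairs the statement for all $C$. For the sampling-based estimator, we do not prove the rates beyond the sets of Proposition~\ref{prop:bonnet}. The argument of GHF does not reach the remaining sets either, since it bounds the covariances of the unprojected iteration only (see Example~\ref{ex:variance}).

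\section{RELATED WORK}
\label{sec:related}

The closest proofs are those of GHF and of \citet[Theorem~3.1]{hendrikx2024}, which build on \citet[Lemma~4]{dragomir2021}. The recursion \eqref{eq:recursion} below is theirs. The two relations in \eqref{eq:step} are dual forms of classical facts: the monotonicity of Bregman projections, which GHF take from \citet{bauschke2003}, and the three-point identity of \citet{chen1993}. The weights proportional to $t+1$ in Proposition~\ref{prop:schedules}~$(iii)$ are those of \citet{lacoste2012}. Other increasing batch schedules are studied by \citet{onodera2026}, for nonconvex objectives and strongly convex kernels.

\citet{hendrikx2024} points out that this notion of variance moves part of the difficulty into bounding it. GHF bound it through relative smoothness and \citet[Prop.~2.4]{hendrikx2024}, which rests on a Bregman bias--variance decomposition and on cocoercivity. They continue with a matrix computation for the first estimator. For the second, they pass to the variance of \citet{hanzely2021} and invoke \citet[Lemma~4]{wu2024}. Our proof of Corollary~\ref{cor:final} uses none of these results.

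The function $F$ is the Fenchel coupling of \citet{mertikopoulos2016}. It serves as an energy for stochastic mirror descent with a strongly convex regularizer in \citet{zhou2020} and \citet{cauvin2026}. That NGVI averages natural parameters is central to \citet{hoffman2013}. \citet{lepriol2021} combine quadratic upper bounds on a Bregman divergence with the variance of a mean. Their estimators average expectation parameters, in which the error need not be convex. Subtracting the gradient at the solution, as we do in Proposition~\ref{prop:linear}~$(ii)$, is standard for Euclidean proximal stochastic gradient methods; see for instance \citet{gorbunov2020}.

\section{CONCLUSION}

We have derived the general rates of GHF from the convexity of the error in the natural parameter. For their two estimators, the same property reduces the unconstrained analysis to the variance of a weighted mean, and it also accommodates active constraints.

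We leave open whether the sampling-based estimator attains these rates for every closed convex $C$ once $V$ may depend on all of $\pi$, $C$ and $\omega_0$.

\appendix

\section{PROOFS OF SECTION \ref{sec:convergence}}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
By \eqref{eq:duality}, $\omega_{t+1}$ minimizes $A^*-\langle\theta_t^+,\cdot\rangle$ on $C$. The derivative of this function at $\omega_{t+1}$ towards $\omega_*\in C$ is therefore nonnegative, which reads
\begin{equation}\label{eq:tangent}
\langle\nabla F(\theta_{t+1}),\theta_t^+-\theta_{t+1}\rangle\geq0.
\end{equation}
Since $F$ lies above its tangent at $\theta_{t+1}$, and $d_F(\theta_t^+,\theta_t)=d_{A^*}(\omega_t,\omega_t^+)$, we get
\begin{equation}\label{eq:step}
F(\theta_{t+1})\leq F(\theta_t^+)=F(\theta_t)+\langle\omega_t-\omega_*,\theta_t^+-\theta_t\rangle+d_{A^*}(\omega_t,\omega_t^+).
\end{equation}
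Put $\Delta_t=f(\omega_t)-f(\omega_*)$ and apply $\E_t$. By (A4) and relative strong convexity, the middle term has mean
\[
\eta_t\langle\nabla f(\omega_t),\omega_*-\omega_t\rangle\leq-\eta_t\Delta_t-m\eta_tF(\theta_t).
\]
By Definition~\ref{def:variance}, the last term has mean at most $\eta_t\Delta_t+\eta_t^2v_t$. Hence
\begin{equation}\label{eq:recursion}
e_{t+1}\leq(1-m\eta_t)e_t+\eta_t^2v_t.
\end{equation}
Multiplying by $r_{t+1}$ and using $m\eta_tr_{t+1}\leq p_t$ gives $r_{t+1}e_{t+1}\leq r_te_t+p_t\eta_tv_t/m$. The sum over $t<T$ is \eqref{eq:master}.
\end{proof}

Note for later use that \eqref{eq:tangent} and \eqref{eq:step} need no variance assumption, and that \eqref{eq:recursion} implies \eqref{eq:master} for any $v_t\geq0$.

\subsection{Proof of Proposition~\ref{prop:schedules}}

\begin{proof}
$(i)$ We have $r_0=(1-m\eta)^T$, and the weights sum to one.

$(ii)$ Let $s=\lceil T/2\rceil-1$. For $t\geq s$, we have $v_t\leq V(2/T)^\gamma$. The indices $t<s$ have $v_t\leq V$ and total weight
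\[
\frac{r_s-r_0}{1-r_0}\leq r_s=(1-m\eta)^{\lfloor T/2\rfloor+1}\leq(1-m\eta)^{\frac{T+1}2}.
\]

$(iii)$ Here $1-m\eta_k=\frac{k}{k+2}$, so $r_t=\frac{t(t+1)}{T(T+1)}$. Thus $r_0=0$, $p_t=\frac{2(t+1)}{T(T+1)}$ and $p_t\eta_t\leq\frac4{mT(T+1)}$.
\end{proof}

This completes the proof of [GHF, Props.~4 and 5]. The remaining proofs concern the applications.

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
$(i)$ Without projection, \eqref{eq:algorithm} reads $r_{t+1}\theta_{t+1}=r_t\theta_t+(r_{t+1}-r_t)g_t$. Therefore
\[
\theta_T=r_0\theta_0+(1-r_0)\sum_{t<T}p_tg_t,\qquad\text{with }\sum_{t<T}p_tg_t\in K.
\]
By the convexity of $F$, and then the orthogonality of the martingale differences $\xi_t$,
\[
e_T\leq r_0e_0+(1-r_0)\,\E\Big[Q\Big(\sum_{t<T}p_t\xi_t\Big)\Big]\leq r_0e_0+(1-r_0)\sum_{t<T}p_t^2v_t.
\]
It remains to note that $(1-r_0)p_t=\eta_tr_{t+1}\leq\eta_t$.

$(ii)$ Since $\omega_*$ minimizes $f$ on $C$, we have $\langle\omega_{t+1}-\omega_*,\nabla f(\omega_*)\rangle\geq0$, that is, $\langle\nabla F(\theta_{t+1}),\theta_*-\lambda\rangle\geq0$. So \eqref{eq:tangent} stays true when $\theta_t^+$ is replaced by $\theta_t^++\eta_t(\theta_*-\lambda)=\bar\theta_t+\eta_t\xi_t$. The tangent inequality gives the first claim. The second follows from convexity and $F(\theta_*)=0$.
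\end{proof}

\section{PROOFS OF SECTION \ref{sec:illustrations}}

\subsection{Proof of Proposition~\ref{prop:bonnet}}

\begin{proof}
If $q_\theta$ has covariance $\Sigma$, the Gaussian moment generating function gives
\begin{equation}\label{eq:mgf}
F(\theta+(u,0))=F(\theta)+\langle\nabla F(\theta),(u,0)\rangle+\tfrac12u^\top\Sigma u.
\end{equation}
Set $Q(u,U)=\frac12u^\top\Sigma_\pi u$. Whenever $\Sigma_t\preccurlyeq\beta\Sigma_\pi$, \eqref{eq:bonnet} yields
\[
\E_t[Q(\xi_t)]=\frac{\tr(\Sigma_\pi^{-1}\Sigma_t)}{2N_t}\leq\frac{d\beta}{2N_t}.
\]

$(i)$ The matrix $\Sigma_t^{-1}$ is a convex combination of $\Sigma_0^{-1}$ and $\Sigma_\pi^{-1}$, so $\Sigma_t\preccurlyeq\beta\Sigma_\pi$. By \eqref{eq:mgf} at $\theta_*=\lambda$, we have $F=Q(\cdot-\lambda)$ on $K=\lambda+\mathbb{R}^d\times\{0\}$. Proposition~\ref{prop:linear}~$(i)$ applies.

$(ii)$ If $C$ restricts only the mean, optimality in the free second coordinate shows that the projection preserves the second natural parameter. Then $\Sigma_t$ is as in $(i)$, and $q_{\omega_*}$ has covariance $\Sigma_\pi$. So under either hypothesis, the covariances at $\theta_t$ and $\theta_*$ are at most $\beta\Sigma_\pi$. The same holds at $\bar\theta_t$, whose precision is an average of theirs. Proposition~\ref{prop:linear}~$(ii)$ and \eqref{eq:mgf} at $\bar\theta_t$ give
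\[
\E_t[F(\theta_{t+1})]\leq(1-\eta_t)F(\theta_t)+\beta\eta_t^2\,\E_t[Q(\xi_t)].
\]
This implies \eqref{eq:recursion} with $m=1$ and $v_t=d\beta^2/(2N_t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:subsampling}}

\begin{proof}
The set $K\subset\Theta$ is compact and convex, it contains $\lambda$ and all $g_t$, and $\E_t\|\xi_t\|^2=\tau^2/N_t$.

$(i)$ Both $F$ and $\nabla F$ vanish at $\theta_*=\lambda$. By Taylor's formula, Proposition~\ref{prop:linear}~$(i)$ applies with $Q(u)=\frac12\|u\|^2\max_K\|\nabla^2A\|$.

$(ii)$ With $q_\theta=\cN(\mu,\Sigma)$ and $q_{\omega_*}=\cN(\mu_*,\Sigma_*)$, we have
\[
2F(\theta)=\tr(\Sigma^{-1}\Sigma_*)-\log\det(\Sigma^{-1}\Sigma_*)-d+(\mu-\mu_*)^\top\Sigma^{-1}(\mu-\mu_*).
\]
Hence the sublevel sets of $F$ are compact subsets of $\Theta$. For any $R\geq\max_KF$, there is then a constant $L$ such that
\begin{equation}\label{eq:taylor}
\min\{R,F(\theta+u)\}\leq F(\theta)+\langle\nabla F(\theta),u\rangle+L\|u\|^2
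\quad\text{whenever }F(\theta)\leq R,\ u\in\cH.
\end{equation}
Indeed, choose $\delta>0$ so that the closed $\delta$-neighborhood of $\{F\leq R\}$ lies in $\Theta$. For $\|u\|\leq\delta$, use Taylor's formula. For $\|u\|>\delta$, the right side is at least $R$ once $L\geq R/\delta^2+\max_{\{F\leq R\}}\|\nabla F\|/\delta$.

Suppose that $F(\theta_t)\leq R$. Then $F(\theta_{t+1})\leq F(\theta_t^+)\leq R$ by \eqref{eq:step} and convexity. Proposition~\ref{prop:linear}~$(ii)$ and \eqref{eq:taylor} at $\bar\theta_t$ give
\begin{equation}\label{eq:subsampling}
\E_t[F(\theta_{t+1})]\leq(1-\eta_t)F(\theta_t)+2L\tau^2\eta_t^2/N_t,
\end{equation}
even without the factor $2$. Taking $R\geq F(\theta_0)$ would already prove the rates. To make $V$ independent of $\omega_0$, we choose $R$ differently and check \eqref{eq:subsampling} when $F(\theta_t)>R$.

Let $g\in K$ be the natural parameter of $\cN(\mu',\Sigma')$, and let $s_i$ be the eigenvalues of $(\Sigma')^{-1}\Sigma$. The formula for the Bhattacharyya distance between Gaussians \citep{kailath1967} reads
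\begin{align*}
F(\theta)+F(g)-2F\big(\tfrac{\theta+g}2\big)&=-2\log\int\sqrt{q_\theta q_g}\,d\nu\\
&=\tfrac12(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')+\sum_{i=1}^d\log\frac{1+s_i}{2\sqrt{s_i}}.
\end{align*}
All terms in the last line are nonnegative. If their sum is at most $\max_KF$, then $\Sigma$ and $\Sigma^{-1}$ are bounded, hence so are $\mu$ and $F(\theta)$, uniformly in $g\in K$. We can thus fix $R\geq\max_KF$, depending only on $K$ and $\omega_*$, such that
\[
F(\theta)>R\ \text{ and }\ g\in K\quad\Longrightarrow\quad2F\big(\tfrac{\theta+g}2\big)\leq F(\theta).
\]
Now let $F(\theta_t)>R$. If $\eta_t\leq\frac12$, then \eqref{eq:step} and convexity give
\[
F(\theta_{t+1})\leq(1-2\eta_t)F(\theta_t)+2\eta_tF\big(\tfrac{\theta_t+g_t}2\big)\leq(1-\eta_t)F(\theta_t).
\]
If $\eta_t>\frac12$, apply convexity to the two upper bounds $F(\theta_t^+)$ and $F(\bar\theta_t+\eta_t\xi_t)$, and then \eqref{eq:taylor} at $\theta_*$:
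\[
F(\theta_{t+1})\leq(1-\eta_t)F(\theta_t)+\eta_t\min\{R,F(\theta_*+\xi_t)\}\leq(1-\eta_t)F(\theta_t)+2L\eta_t^2\|\xi_t\|^2.
\]
So \eqref{eq:subsampling} always holds, which gives \eqref{eq:recursion} with $m=1$ and $v_t=2L\tau^2/N_t$.
\end{proof}

\section{ADDITIONAL EXAMPLES}

These examples explain where our statements differ from those of GHF. No proof above depends on them.

\begin{example}[The starting point must belong to $D$]\label{ex:start}
Take $q_\omega=\cN(\omega,1)$, $\pi=\cN(0,1)$, $C=[-1,1]$, $\omega_0=2$ and $\eta=m=1$. Let $g^N(\omega)$ be $0$ on $C$ and a uniform random sign elsewhere. The supremum in Definition~\ref{def:variance}, taken over $C$ alone, is $0$. The resulting bound would be $e_1\leq0$, whereas $e_1=\frac12$.
\end{example}

\begin{example}[The bound $\sigma^2_{\eta,N}\leq V/N$ can fail]\label{ex:variance}
In \eqref{eq:bonnet}, take $\pi=\cN(0,1)$, $C=\cH$, $\eta=1$ and $q_\omega=\cN(0,s)$. Then $d_{A^*}(\omega,\omega^+)=f(\omega)+\zeta^2/2$, so $\sigma^2_{1,N}\geq s/(2N)$ for every $s>0$. The proof of [GHF, Prop.~7] avoids this by restricting to the covariances that the unprojected iteration visits. That is enough when $C=\cH$, but projected iterates can leave this set, as in Example~\ref{ex:bonnet}.

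Moreover, for any estimator, taking $\omega=\omega_*$ and using Jensen's inequality gives $\eta^2\sigma^2_{\eta,N}\geq F(\theta_*-\eta\nabla f(\omega_*))$. If $\nabla f(\omega_*)\neq0$, this lower bound is positive and independent of $N$.
\end{example}

\begin{example}[Sampling-based gradients with an unbounded constraint]\label{ex:bonnet}
Take $d=2$, $\pi=\cN((b,0),I)$ with $b\geq4$, $q_{\omega_0}=\cN((1,0),I)$ and $\eta=1$. Let $C$ be the hyperplane $\{\omega:\E_{q_\omega}[X_2^2]=\E_{q_\omega}[X_1]\}$, where $X_1,X_2$ are the coordinates of $X$. The projection adds a normal vector of $C$ to the natural parameter, so for some $\kappa<\frac12$,
\[
q_{\omega_1}=\cN(b+\zeta_1-\kappa,1)\otimes\cN(s\zeta_2,s),\qquad s=\frac1{1-2\kappa},\qquad s+s^2\zeta_2^2=b+\zeta_1-\kappa.
\]
Here $\zeta\sim\cN(0,I/N)$, and $\omega_*$ corresponds to $\zeta=0$. Hence $F(\theta_1)\geq s\zeta_2^2/2$. When $\|\zeta\|\leq1/b$, the last equation forces $s\geq b/2$. It follows that $\liminf_{N\to\infty}Ne_1\geq b/4$. So $e_1\leq V/N$ cannot hold with $V$ depending only on $(\Sigma_\pi,C,\omega_0)$.
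\end{example}

\begin{example}[Subsampling with an active constraint]\label{ex:subsampling}
Take $d=M=2$, $\Sigma_{\rm pr}=I$, $\varsigma=1$, $y_1=y_2=0$, covariates $(1,\pm1)$ and $\eta=N=1$. Let $C$ fix the first coordinate of the mean at $b$. Then $q_{\omega_*}$ has mean $(b,0)$, while $q_{\omega_1}$ has precision $\left(\begin{smallmatrix}3&\pm2\\\pm2&3\end{smallmatrix}\right)$ and mean $(b,\mp2b/3)$. Thus $e_1\geq2b^2/3$, and $V$ cannot depend on the prior and the data alone.
\end{example}

\end{document}
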